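# A short proof of the regret bounds for UCB policies with variance estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit policy that follows the largest upper confidence bound can save exploration by building the empirical variance into that bound. Audibert, Munos and Szepesvári gave two guarantees of this kind. With probability at least $1-\beta$, their β-UCB policy plays each suboptimal arm a bounded number of times, whatever the horizon. Their UCB-tuned policy has a logarithmic expected regret, governed by the variances of the suboptimal arms. We give a short proof of both results, for the same policies and with the same or better constants. It uses neither Bernstein's inequality nor a concentration bound for the empirical variance. Instead, the confidence bound is controlled directly, by one application of Markov's inequality on each side. The main tool is a recent maximal inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith, which we prove in a few lines.

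## 1 Introduction and notations

Consider $K\ge2$ arms. The $i$-th play of arm $k$ gives a reward $X_{k,i}\in[0,1]$. The rewards of arm $k$ are i.i.d. with mean $\mu_k$ and variance $\sigma_k^2$. After $s\ge1$ plays of this arm, these two quantities are estimated by

$$\overline X_{k,s}\triangleq\frac1s\sum_{i=1}^sX_{k,i}\qquad\text{and}\qquad V_{k,s}\triangleq\frac1s\sum_{i=1}^s(X_{k,i}-\overline X_{k,s})^2 .$$

Fix an arm $k^*$ with the largest mean $\mu^*$, and let $\Delta_k\triangleq\mu^*-\mu_k$. An arm is *suboptimal* if $\Delta_k>0$, and in that case we set

$$w_k\triangleq\frac{8\sigma_k^2}{\Delta_k^2}+\frac{16}{\Delta_k}.$$

Write $T_k(n)$ for the number of plays of arm $k$ in rounds $1,\dots,n$. The *pseudo-regret* and the *expected regret* are

$$R_n\triangleq\sum_{k=1}^KT_k(n)\Delta_k\qquad\text{and}\qquad\overline R_n\triangleq\mathbb E R_n .$$

Both policies of Audibert, Munos and Szepesvári [2] rank the arms by the index

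$$U_{k,s}(\ell)\triangleq\left(\overline X_{k,s}+\sqrt{\frac{2V_{k,s}\,\ell}{s}}+\frac{16\,\ell}{3s}\right)\wedge1,$$

and they differ only in the choice of $\ell>0$. An arm that has not been played has index $1$. Ties may be broken in any way.

The main theorem of [2] is its Theorem 2, which bounds the number of suboptimal plays of β-UCB. Its complete proof occupies Sections A.1 and A.2 below. Our theorems carry the same numbers as their counterparts in [2]. The references serve for credit and comparison only, and no proof depends on them.

## 2 The β-UCB policy

### 2.1 The algorithm

Given $0<\beta<1$, define for $s\ge1$

$$\beta_s\triangleq\frac{\beta}{4Ks(s+1)},\qquad \ell_s\triangleq\log(\beta_s^{-1}),\qquad B_{k,s}\triangleq U_{k,s}(\ell_s),$$

and let $B_{k,0}\triangleq1$.

> **β-UCB policy [2]:** in round $t$, choose an arm $k$ for which $B_{k,T_k(t-1)}$ is largest.

The analysis needs the index to be rarely below the mean and rarely far above it. The next theorem provides both facts.

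**Theorem 1** *Let $X_1,\dots,X_s$ be i.i.d. in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Let $\overline X=\frac1s\sum_iX_i$ and $V=\frac1s\sum_i(X_i-\overline X)^2$. Fix $\ell>0$ and put $L=\ell/s$. Each of the inequalities*

$$\overline X+\sqrt{2VL}\ \ge\ \mu-L,\tag{1}$$

$$\overline X+\sqrt{2VL}\ \le\ \mu+\sqrt{8\sigma^2L}+2L\tag{2}$$

*holds with probability at least $1-e^{-\ell}$.*

**Proof** See Section A.1.

Applying (1) to the $X_i$ and to the $1-X_i$ shows that, with probability at least $1-\beta$,

$$|\overline X-\mu|\le\sqrt{\frac{2V\log(2/\beta)}{s}}+\frac{\log(2/\beta)}{s}.$$

This implies the empirical Bernstein inequality of [2, Theorem 1], which has $\log(3/\beta)$ in both terms and a factor $16/3$ in the second.

The proof in [2] starts from Bernstein's inequality, which involves the unknown $\sigma$. A second concentration bound compares $\sigma^2$ with $V$, and $\sigma$ is then eliminated by solving a quadratic inequality. The later proofs in [3], [7] and [1, Appendix E] improve the constants, but they also bound the mean and the variance separately. Below, $\sigma$ does not enter the proof of (1) at all, and (2) comes from a single exponential moment.

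Our starting point for (1) is the product $\prod_i(1+\lambda(\mu-X_i))$. Deriving empirical Bernstein bounds from such products, through a quadratic lower bound on the logarithm, is a known idea [10, 12]. The difficulty is that the best $\lambda$ depends on the data. Orabona and Jun [10], whose bounds are uniform in time, pay for this with a term of order $\log s$ added to $\ell$. Wang and Zhao [11] and Gaffke [6] conjectured that for a fixed sample size the choice of $\lambda$ costs nothing. Ming, Ramdas, Shen, Wang and Waudby-Smith [8] proved this by showing that the normalized elementary symmetric polynomials form a demi-supermartingale, and by extending Ville's inequality to such processes.

Lemma 1 below is the case of their result that we need. Our proof keeps their idea of combining a first passage time with monotonicity, but it stops the product in $\lambda$ itself, so the symmetric polynomials are not needed. The product-rule identity that allows this appears, with a deterministic endpoint, in Orabona [9, Section 5], who credits its use to Zhu and Duchi [13]. The contribution of this note is this shortcut, together with the direct derivation of (1) and (2).

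### 2.2 Properties of the β-UCB policy

**Theorem 2** *For each suboptimal arm $k$, let $u_k$ be the least positive integer satisfying*

$$\frac{u_k}{\log[4Ku_k(u_k+1)\beta^{-1}]}>\frac{8\sigma_k^2}{\Delta_k^2}+\frac{16}{\Delta_k}.\tag{3}$$

*Under the β-UCB policy, with probability at least $1-\beta/4$, we have $T_k(n)\le u_k$ for all $n$ and all suboptimal arms $k$.*

**Proof** See Section A.2.

The integers $u_k$ are exactly those of [2, Theorem 2], where the probability is $1-\beta$. The regret bounds follow by making (3) explicit.

**Theorem 3** *Under the β-UCB policy, with probability at least $1-\beta/4$, we have for all $n$*

$$R_n\le\sum_{k:\Delta_k>0}(u_k\wedge n)\Delta_k\le40\sum_{k:\Delta_k>0}\Big(\frac{\sigma_k^2}{\Delta_k}+2\Big)\log\frac{w_kK}{\beta}.\tag{4}$$

*If $n\ge2$ and $\beta=1/n$, every suboptimal arm satisfies*

$$\mathbb E\,T_k(n)\le\big[w_k\log(4Kn^3)+2\big]\wedge n.\tag{5}$$

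**Proof** See Section A.3.

For $K\le n$, (5) gives $\overline R_n\le C\log(2n)\sum_{k:\Delta_k>0}(1+\sigma_k^2/\Delta_k)$ with a universal constant $C$. For $K>n$ and a single optimal arm, as assumed in [2], the same bound holds because $\overline R_n\le n\le K-1$.

## 3 Bounds for the expected regret

The second policy lets $\ell$ grow with time, so it does not need to know the horizon. It is a variant of a rule studied experimentally by Auer, Cesa-Bianchi and Fischer [4].

> **UCB-tuned policy [2]:** in round $t$, choose an arm $k$ for which $U_{k,T_k(t-1)}\big(\log(4t^p)\big)$ is largest.

**Theorem 4** *For $p>2$ and $n\ge1$, the UCB-tuned policy satisfies*

$$\overline R_n\le16\log(4n^p)\sum_{k:\Delta_k>0}\Big(1+\frac{\sigma_k^2}{2\Delta_k}\Big)+\Big(1+\frac1{2(p-2)}\Big)\sum_{k:\Delta_k>0}\Delta_k .$$

**Proof** See Section B.

The first term is that of [2, Theorem 4]. The coefficient of the second sum there is $2+2/(p-2)$.

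## A Proofs of the results

### A.1 Proof of Theorem 1

**Lemma 1** (Ming et al. [8]) *Let $b,\ell>0$. Let $Y_1,\dots,Y_s$ be independent bounded random variables with $\mathbb EY_i=0$ and $Y_i\ge-1/b$. Then $M(\lambda)\triangleq\prod_{i=1}^s(1+\lambda Y_i)$ satisfies*

$$\mathbb P\Big(\max_{0\le\lambda\le b}M(\lambda)\ge e^\ell\Big)\le e^{-\ell}.$$

**Proof** Let $\tau$ be the first $\lambda\in[0,b]$ with $M(\lambda)\ge e^\ell$, and let $\tau=b$ if there is none. By the product rule,

$$M(\tau)=1+\int_0^\tau M'(\lambda)\,d\lambda=1+\sum_{i=1}^sY_iH_i,\qquad H_i\triangleq\int_0^\tau\prod_{j\ne i}(1+\lambda Y_j)\,d\lambda .$$

All the factors $1+\lambda Y_j$ are nonnegative on $[0,b]$. Raising $Y_i$ with the other variables fixed can therefore only raise $M$, hence lower $\tau$, hence lower $H_i$. Let $H_i^0$ be the value of $H_i$ when $Y_i$ is replaced by $0$. Then $Y_iH_i\le Y_iH_i^0$, whatever the sign of $Y_i$. Since $H_i^0$ is bounded and independent of $Y_i$, we have $\mathbb E[Y_iH_i^0]=0$, and so $\mathbb EM(\tau)\le1$. The event in the statement is $\{M(\tau)\ge e^\ell\}$, and Markov's inequality concludes the proof. ∎

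Both parts of the theorem end with the same standard minimization (compare [5, Section 2.4]). For $a>0$ and $c\ge0$,

$$\inf_{0<\theta<1}\Big(\frac a\theta+\frac{c\,\theta}{1-\theta}\Big)=a+2\sqrt{ac},\tag{6}$$

and the infimum is attained if $c>0$. Indeed, with $r=\theta/(1-\theta)\in(0,\infty)$, the expression equals $a+a/r+cr$.

**Proof of (1).** The case $\mu=1$ is trivial, so assume $\mu<1$. Apply Lemma 1 with $Y_i=\mu-X_i$ and $b=1/(1-\mu)$. With probability at least $1-e^{-\ell}$, we have $M<e^\ell$ on all of $[0,b]$. We work on this event.

Put $D=\mu-\overline X$ and take any $\theta\in(0,1)$. Since $\theta D\le\mu$, the number $\lambda=\theta/(1-\theta D)$ lies in $[0,b]$. This choice centers the factors at the empirical mean:

$$1+\lambda Y_i=\frac{1+\theta(\overline X-X_i)}{1-\theta D}.$$

The power series of the logarithm gives $\log(1+y)\ge y-\frac{y^2}{2(1-\theta)}$ for $|y|\le\theta$. Also, $-\log(1-\theta D)\ge\theta D$. The numbers $\overline X-X_i$ lie in $[-1,1]$ and sum to zero, so

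$$L>\frac1s\log M(\lambda)\ge\theta D-\frac{\theta^2V}{2(1-\theta)}.$$

Thus $D<\frac L\theta+\frac V2\cdot\frac{\theta}{1-\theta}$ for every $\theta\in(0,1)$. By (6), $D\le L+\sqrt{2VL}$. ∎

**Proof of (2).** The case $\sigma=0$ is trivial, so assume $\sigma>0$. Fix a deterministic $\theta\in(0,1)$ and put $Z_i=\theta(X_i-\mu)$.

The power series of $e^{z+z^2/2}$ begins with $1+z$. Its coefficients lie in $[0,1]$, because they are nonnegative and at most those of $e^{z+z^2/2+z^3/3+\cdots}=1/(1-z)$. Hence $e^{z+z^2/2}\le1+z+\frac{z^2}{1-\theta}$ for $|z|\le\theta$, and

$$\mathbb E\exp\sum_{i=1}^s\Big(Z_i+\frac{Z_i^2}2\Big)\le\Big(1+\frac{\theta^2\sigma^2}{1-\theta}\Big)^s\le\exp\frac{s\,\theta^2\sigma^2}{1-\theta}.$$

By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\frac1s\sum_{i=1}^s\Big(Z_i+\frac{Z_i^2}2\Big)\le L+\frac{\theta^2\sigma^2}{1-\theta}.$$

We always have $\theta\sqrt{2VL}\le L+\theta^2V/2$ and $\theta^2V\le\frac1s\sum_iZ_i^2$. On the event above, it follows that

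$$\overline X-\mu+\sqrt{2VL}\le\frac1\theta\bigg[L+\frac1s\sum_{i=1}^s\Big(Z_i+\frac{Z_i^2}2\Big)\bigg]\le\frac{2L}\theta+\frac{\sigma^2\theta}{1-\theta}.$$

Take for $\theta$ the minimizer of the right-hand side, which depends only on $L$ and $\sigma$. By (6), the minimum is $2L+\sqrt{8\sigma^2L}$. ∎

### A.2 Proof of Theorem 2

We first express Theorem 1 in terms of the indices. For $s\ge1$, $\ell>0$ and any suboptimal arm $k$,

$$\mathbb P\big(U_{k^*,s}(\ell)<\mu^*\big)\le e^{-\ell},\qquad\text{and}\qquad\mathbb P\big(U_{k,s}(\ell)\ge\mu^*\big)\le e^{-\ell}\ \text{ if }s>w_k\ell.\tag{7}$$

The first bound follows from (1) and $\mu^*\le1$. For the second, let $L=\ell/s$. When (2) holds for arm $k$, the inequalities $2+\frac{16}3\le8$ and $2\sqrt{xy}\le x+y$ give

$$U_{k,s}(\ell)-\mu_k\le\sqrt{8\sigma_k^2L}+8L\le\frac{\Delta_k}2+\frac{4\sigma_k^2L}{\Delta_k}+8L=\frac{\Delta_k}2(1+w_kL)<\Delta_k .$$

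Condition (3) reads $u_k>w_k\ell_{u_k}$. So, by (7), the event

$$B_{k^*,s}\ge\mu^*\ \text{ for all }s\ge0,\qquad B_{k,u_k}<\mu^*\ \text{ for all suboptimal }k$$

fails with probability at most

$$\sum_{s\ge1}\beta_s+\sum_{k:\Delta_k>0}\beta_{u_k}\le\frac\beta{4K}+(K-1)\frac\beta{8K}\le\frac\beta4 .$$

On this event, a suboptimal arm $k$ that has been played $u_k$ times has an index strictly below that of $k^*$ in every later round. It is never played again. ∎

### A.3 Proof of Theorem 3

The first inequality in (4) follows from Theorem 2 and $T_k(n)\le n$.

For the second, put $x=w_kK/\beta$ and $v=\lfloor5w_k\log x\rfloor$. Since $x\ge2w_k\ge32$, we have $v>4w_k\log x$, $\ v+1\le6w_k\log x$ and $x\ge8\log x$. Therefore

$$4Kv(v+1)\beta^{-1}\le120\,x\,w_k\log^2x\le60\,x^2\log^2x\le x^4 .$$

It follows that $w_k\ell_v\le4w_k\log x<v$. Hence $u_k\le v\le5w_k\log x$, which proves (4).

Now let $\beta=1/n$ and $m=u_k\wedge n$. Either $m=1$, or the minimality of $u_k$ gives $m-1\le w_k\ell_{m-1}\le w_k\log(4Kn^3)$. By Theorem 2, $\mathbb ET_k(n)\le m+n\beta/4\le m+1$. Together with $T_k(n)\le n$, this proves (5). ∎

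## B Proof of Theorem 4 (regret of UCB-tuned)

Fix a suboptimal arm $k$. Let $h_t=\log(4t^p)$ and $u=\lfloor w_kh_n\rfloor+1$. Suppose that arm $k$ is played in a round $t\le n$ with $T_k(t-1)\ge u$. Then $t\ge2$, and the index of $k$ is at least that of $k^*$. An unplayed arm has index $1\ge\mu^*$, so

$$U_{k^*,s}(h_t)<\mu^*\ \text{ for some }1\le s<t,\qquad\text{or}\qquad U_{k,s}(h_t)\ge\mu^*\ \text{ for some }u\le s<t.$$

This is a union of fewer than $2t$ events. Since $u>w_kh_t$, each has probability at most $1/(4t^p)$ by (7). Hence

$$\mathbb ET_k(n)\le u+\frac12\sum_{t\ge2}t^{1-p}\le w_k\log(4n^p)+1+\frac1{2(p-2)}.$$

Multiplying by $\Delta_k$ and summing over the suboptimal arms gives the theorem. ∎

## References

[1] J.-Y. Audibert. *PAC-Bayesian aggregation and multi-armed bandits.* Habilitation thesis, arXiv:1011.3396, 2010.

[2] J.-Y. Audibert, R. Munos, and Cs. Szepesvári. Use of variance estimation in the multi-armed bandit problem. NIPS Workshop on On-line Trading of Exploration and Exploitation, 2006.

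[3] J.-Y. Audibert, R. Munos, and Cs. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 410(19):1876–1902, 2009.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.*, 47:235–256, 2002.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 14(4):451–467, 2005.

[7] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009. arXiv:0907.3740.

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[9] F. Orabona. Leave-one-out testing by betting. arXiv:2612.40567.

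[10] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory*, 70(1):436–455, 2024.

[11] W. Wang and L. H. Zhao. Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference*, 110:75–96, 2003.

[12] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B*, 86(1):1–27, 2024.

[13] Zhu and Duchi. Preprint, arXiv:2609.05360, 2026 (cited as described in [9]).
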